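# Over-Segmentation in Regularized Sparse Subspace Clustering: Sharp Worst-Case Exponents for Noise-Free Data in Even Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Subspace Clustering (SSC) can split the points of one subspace among several components of its similarity graph. Elhamifar and Vidal proposed a row-sparsity regularizer against this effect, and later work proposed the elastic net. We study how much these regularizers guarantee for $N$ noise-free unit vectors in general position in a subspace of fixed dimension $d\ge 3$. For a fixed positive regularization weight, the graph has $O(N^{(d-2)/(d+2)})$ components with row sparsity and $O(N^{(d-2)/d})$ components with the elastic net. For every even $d\ge4$, we construct data that attain these bounds up to a logarithmic factor, with inradius as close to one as desired. In dimension four, the worst-case exponents are therefore exactly $1/3$ and $1/2$. In the same even dimensions, we also construct data on nearly orthogonal subspaces for which every choice of the weight either links two subspaces or splits one into polynomially many pieces. The exact exponents for odd $d\ge5$ remain open.

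## 1 Introduction

Data sets in vision and signal processing often consist of several classes, each confined to a subspace of small dimension. Under an affine camera, for instance, the trajectories of points on one rigid body span at most four dimensions [15]. Sparse Subspace Clustering (SSC), due to Elhamifar and Vidal [1], recovers such classes in two stages. It writes each point as a combination of the others with least $\ell_1$-norm, and then partitions the graph formed by the nonzero coefficients.

The components of this graph equal the classes when no edge joins two subspaces and the points of each subspace are connected. The first requirement has an extensive theory. The second can fail even when there is only one subspace. For this reason, Section 5 of [1] adds a regularizer that encourages points to share their neighbors, but it gives no guarantee of connectivity. This paper asks how much connectivity such a regularizer can guarantee.

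### 1.1 Prior Work on Graph Connectivity

Earlier results fall into three groups.

**The unregularized program.** Conditions that exclude edges between subspaces were given in [1] and weakened by Soltanolkotabi and Candès [2]. The closest work to ours is that of Nasihatkon and Hartley [3]. They proved connectivity for generic points in dimensions two and three. In dimension four, they obtained a graph with two components by placing points around two orthogonal circles.

**Regularized programs.** Besides row sparsity [1], the $\ell_1$-norm has been combined with the nuclear norm [5] and with a squared $\ell_2$-norm, which gives the elastic net. You, Li, Robinson and Vidal [4] proved conditions under which the elastic net creates no false edges. They also explained its tendency to improve connectivity through a spherical cap attached to each point. To our knowledge, no sublinear worst-case bound on the number of components was known for row sparsity or the elastic net.

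**Post-processing and other graphs.** Following a suggestion in [1], Wang, Wang and Singh [6] merge components with the same span. If there are no false edges, this is exact for noise-free data in general position. With noise, their guarantee requires every $d$ points of a subspace to be well conditioned. Graphs built by thresholding [7] or greedy selection [8] have clustering guarantees for randomly drawn points, and anchor points reduce over-segmentation in experiments [9].

### 1.2 Paper Contributions

We consider the equality-constrained programs on noise-free unit vectors in general position. Let $\lambda$ be the regularization weight, and put $p=2$ for row sparsity and $p=1$ for the elastic net. For fixed $d\ge3$ and large $k$, we prove that splitting a $d$-dimensional subspace into $k$ components requires at least a constant times
$$k\,\bigl(1+\lambda k^{2/(d-2)}\bigr)^{p}$$
points. For even $d\ge4$, we construct examples that exceed this number by a factor of only $O(\log^2k)$, uniformly in $\lambda$. The largest possible number of components on at most $N$ points is then as follows.

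| Regularizer (fixed $\lambda>0$) | even $d\ge4$ | $d=4$ |
|---|---|---|
| elastic net | $N^{(d-2)/d+o(1)}$ | $N^{1/2+o(1)}$ |
| row sparsity | $N^{(d-2)/(d+2)+o(1)}$ | $N^{1/3+o(1)}$ |

In this setting, the original regularizer of [1] has the better exponent, and neither regularizer prevents polynomially many components. We also show that, on suitable unions of subspaces, tuning $\lambda$ to the data does not help.

The proofs build on several earlier ideas. Dual certificates are used as in [2], [4], and the idea of thickening a circle of points comes from [3]. The upper bound uses the device of Dudley [10] and of Bronshtein and Ivanov [11], which moves a boundary point of a convex body along its normal. Our arrangement of circles is a spherical analogue of the horizontal lifts of fractals to the Heisenberg group [12].

**Paper Organization.** Section 2 introduces the programs and their certificates. Section 3 states the results for one subspace, and Section 4 describes the construction. Section 5 treats unions of subspaces, and Section 6 concludes. Proofs are given in the appendix.

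## 2 Regularized Sparse Subspace Clustering

### 2.1 Optimization Program

Let $Y=[y_1,\dots,y_N]$ have columns of unit Euclidean norm. For $\lambda\ge0$, consider
$$\min\ \|C\|_1+\lambda R(C)\quad\text{s.t.}\quad Y=YC,\quad \operatorname{diag}(C)=0. \tag{1}$$
Thus $y_i=\sum_j c_{ji}y_j$. We write $c_i$ for the $i$-th column of $C$ and $c^j$ for its $j$-th row. The two regularizers are
$$R(C)=\sum_j\|c^j\|_2\quad(\text{row sparsity},\ p=2),\qquad R(C)=\tfrac12\|C\|_F^2\quad(\text{elastic net},\ p=1).$$
The first gives the program of [1, Section 5]. The second gives the noise-free form of the program in [4]. Statements apply to both unless we say otherwise.

The *graph of $C$* joins $i$ and $j$ when $|c_{ij}|+|c_{ji}|>0$. A point $y_j$ is a *hub* if $c^j\ne0$, that is, if some point uses it.

**Definition 1.** A set of more than $d$ points in a $d$-dimensional subspace is in *general position* if any $d$ of them are linearly independent. Its *inradius* is the largest $r$ such that, for every $i$, the set $\operatorname{conv}\{\pm y_j:j\ne i\}$ contains the centered ball of radius $r$ in the subspace.

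### 2.2 Dual Certificates

Vectors $\nu_1,\dots,\nu_N$ form a *certificate* for a feasible $C$ if the array $(\langle\nu_i,y_j\rangle)_{j\ne i}$ is a subgradient of the objective at $C$. The objective is finite and convex and the constraints are affine, so $C$ is optimal if and only if it has a certificate [14, §28].

The pairing of this array with any feasible matrix equals $\sum_i\langle\nu_i,y_i\rangle$. Hence a certificate for one optimal solution is a certificate for all of them.

Put $\Delta_{ji}=(|\langle\nu_i,y_j\rangle|-1)_+$ for $j\ne i$ and $\Delta_{ii}=0$, and let $\Delta^j$ be the $j$-th row of $\Delta$. The subgradient condition is equivalent to the following two conditions.

- **(C1)** If $c_{ji}\ne0$, then $\operatorname{sgn}(c_{ji})\langle\nu_i,y_j\rangle\ge1$.
- **(C2)** For row sparsity, $\|\Delta^j\|_2\le\lambda$ for all $j$, and $\Delta^j=\lambda|c^j|/\|c^j\|_2$ whenever $c^j\ne0$. For the elastic net, $\Delta=\lambda|C|$.

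We use three consequences. The first says that regularization gives each hub a margin over the hubs of other components.

**Lemma 1.** *Fix an optimal solution, a certificate, and a hub $y_j$.*

*(a) If $i$ lies in a different component from $j$, then $|\langle\nu_i,y_j\rangle|\le1$.*

*(b) If the component of $j$ has at most $m$ points, then it contains an $i$ with $|\langle\nu_i,y_j\rangle|\ge1+\lambda m^{-1/p}$.*

**Lemma 2.** *Partition the data into blocks, and suppose that program (1) on each block alone has a certificate. If these certificates satisfy $|\langle\nu_i,y_j\rangle|<1$ whenever $i$ and $j$ are in different blocks, then no optimal solution for the whole data set has an edge between blocks.*

**Lemma 3.** *Let $Y^{(t)}\to Y$ and $\lambda_t\to\lambda$, where $Y$ spans the ambient space after deletion of any one column. Every sequence of certificates for $(Y^{(t)},\lambda_t)$ has a subsequence converging to a certificate for $(Y,\lambda)$.*

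## 3 Number of Components in One Subspace

In this section, we identify the subspace with $\mathbb R^d$.

### 3.1 A Guarantee for All Data

We first show that many components require many points. No assumption on the spread of the data is needed.

**Theorem 1.** *For each $d\ge3$ there are constants $k_0,\gamma_1>0$ with the following property. Let $N$ unit vectors span $\mathbb R^d$, with no two equal up to sign, and let $\lambda\ge0$. If the graph of an optimal solution of (1) has $k\ge k_0$ components, then*
$$N\ \ge\ \gamma_1\,k\,\bigl(1+\lambda k^{2/(d-2)}\bigr)^p .$$

Below dimension four, more is true: the connectivity theorem of [3] extends to the regularized programs.

**Proposition 1.** *For unit vectors in general position in $\mathbb R^2$ or $\mathbb R^3$ and any $\lambda>0$, the graph of every optimal solution is connected.*

### 3.2 Matching Examples

Our main result shows that Theorem 1 is sharp up to a logarithmic factor in every even dimension $d\ge4$.

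**Theorem 2.** *Let $d\ge4$ be even and $0<r<1$. There is a constant $\gamma_2=\gamma_2(d,r)$ such that, for all $k\ge2$ and $\Lambda\ge0$, there is a set of*
$$N\ \le\ \gamma_2\,k\,\bigl(1+\Lambda k^{2/(d-2)}\bigr)^p\log^2k$$
*unit vectors in general position in $\mathbb R^d$, with inradius at least $r$, that has the following property. For every $\lambda\in[0,\Lambda]$, the graph of every optimal solution of (1) has at least $k$ components.*

Let $\kappa_d(N,\lambda)$ be the largest number of components of an optimal solution, over all sets of at most $N$ unit vectors in general position in $\mathbb R^d$.

**Corollary 1.** *Let $d\ge4$ be even and put $\beta=(d-2)/(d-2+2p)$.*

*(a) For fixed $\lambda>0$, we have $\kappa_d(N,\lambda)=O(N^\beta)$ and $\kappa_d(N,\lambda)=\Omega\bigl((N/\log^2N)^\beta\bigr)$.*

*(b) For a sequence of weights $\lambda_N$, the sequence $\kappa_d(N,\lambda_N)$ is bounded if and only if $\liminf\lambda_N/N^{1/p}>0$.*

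**Remark 1.** An inradius close to one means that every direction is close to a data point, up to sign. The examples therefore have no large empty regions, although they do contain tight groups of points. They also form an open set, so they survive sufficiently small perturbations on the sphere.

**Remark 2.** These results concern the similarity graph. In general position each component spans the subspace, so in exact arithmetic the merging step of [6] still repairs the segmentation.

### 3.3 Geometric Interpretation

The following picture explains the exponents. Suppose that each component has about $m=N/k$ points. By Lemma 1, each hub protrudes by about $\tau=\lambda m^{-1/p}$ from the convex hull of the hubs of the other components.

Move each hub outward by one unit along the directions in which it protrudes. The resulting points lie on a convex hypersurface, and points from different components are at distance at least of order $\sqrt\tau$.

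A component cannot stay in one small region of this hypersurface, because its members must reproduce each other exactly. It occupies as much area as a tube of constant length and radius $\sqrt\tau$. A hypersurface of dimension $d-1$ has room for about $\tau^{-(d-2)/2}$ such tubes. Solving $k\approx\tau^{-(d-2)/2}$ gives $m\approx(\lambda k^{2/(d-2)})^p$.

## 4 Construction of the Examples

We place each block of points near a regular polygon inscribed in a great circle. Each vertex will need about $(\Lambda/\tau)^p$ points. To match Theorem 1, we must therefore pack nearly as many circles as the volume allows, while using very few vertices on each.

### 4.1 Thickening One Polygon

Let $d\ge3$ and $M\ge2$. Let $Q$ be a regular $2M$-gon inscribed in the unit circle of a two-dimensional subspace $\Pi\subset\mathbb R^d$. Denote its vertex set by $V$, and put $h_Q(\alpha)=\max_{s\in V}\langle\alpha,s\rangle$.

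Let $Z$ consist of an orthonormal basis of $\Pi^\perp$ and its negatives. For $0<\phi<\pi/2$, the *sites* of $Q$ are the unit vectors
$$[s,z]=\cos\phi\;s+\sin\phi\;z,\qquad s\in V,\ z\in Z.$$
They form $2(d-2)M$ antipodal pairs. Every vector can be written uniquely as
$$\nu=\frac{\alpha}{\cos\phi}+\frac{\xi}{\sin\phi},\qquad \alpha\in\Pi,\ \xi\in\Pi^\perp, \tag{2}$$
and then $\langle\nu,[s,z]\rangle=\langle\alpha,s\rangle+\langle\xi,z\rangle$.

**Lemma 4.** *Let $0<\tau\le2/M^2$, $\Lambda\ge0$, and $m=2+\lfloor(\Lambda/\tau)^p\rfloor$. Let $X_0$ consist of $m$ copies of one site from each antipodal pair. Arbitrarily close to $X_0$ there is a nonempty open set of configurations of unit vectors with the following property. For every $\lambda\in[0,\Lambda]$, program (1) is feasible, and every vector of every certificate satisfies*
$$h_Q(\alpha)<1+\tau,\qquad \|\xi\|_2<\sqrt d\,\tau. \tag{3}$$

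### 4.2 Combining Polygons

Consider regular $2M$-gons $Q_a$ in planes $\Pi_a$. Let $P_a$ be the orthogonal projection onto $\Pi_a$, and let $\rho_{ab}=\|P_a-P_b\|$ in the operator norm.

**Definition 2.** For $0<\delta\le1/M$, the family is *$\delta$-separated* if
$$P_aQ_b\subset(1-\delta\rho_{ab}-\delta^2)\,Q_a\qquad\text{for all }a\ne b.$$

**Proposition 2.** *Given a $\delta$-separated family, set $\tan\phi=\delta/4$ and $\tau=\delta^2/(8\sqrt d)$. For each polygon, take a block of points from Lemma 4 sufficiently close to its sites. Then, for every $\lambda\in[0,\Lambda]$, no optimal solution on the union has an edge between blocks.*

### 4.3 Packing the Polygons

For even $d$, we take the planes to be complex lines in $\mathbb C^{d/2}$. Two nearby polygons with few vertices are separated only if their vertices are nearly aligned. Exact alignment of all pairs is impossible, because aligning successive polygons around a loop produces a net rotation. We handle this by choosing the lines from a Cantor set with narrow gaps and aligning the polygons along its tree of cubes.

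**Proposition 3.** *Let $d\ge4$ be even and $0<r<1$. For every integer $T\ge1$, there is a $\delta$-separated family of $2^{(d-2)T}+O(1)$ regular $2M$-gons, and at least $2^{(d-2)T}$ of them, with*
$$M=O(T^2),\qquad \delta=\Omega(2^{-T}).$$
*The convex hull of the family contains a centered ball of radius greater than $r/\cos\delta$. The implied constants depend only on $d$ and $r$.*

## 5 Unions of Subspaces

We now consider unit vectors in disjoint subspaces $\mathcal S_1,\dots,\mathcal S_n$, meaning that any two meet only at the origin. Let $\theta$ be the smallest principal angle between two of them. A fixed row-sparsity weight costs only a constant factor in the recovery condition $\cos\theta<r$ that follows from [2].

**Proposition 4.** *Suppose that the data in each subspace have inradius at least $r$, and that $(1+\lambda)\cos\theta<r$. Then no optimal solution of the row-sparsity program has an edge between two subspaces.*

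Under this condition, Theorem 1 applies to each subspace whose data satisfy its hypotheses. One might hope to remove the remaining over-segmentation by raising $\lambda$. The next result shows that there need not be any successful value.

**Theorem 3.** *Let $d\ge4$ be even and $0<r<1$. Let $\mathcal S_1,\dots,\mathcal S_n$ be disjoint $d$-dimensional subspaces with $\mathcal S_2\subset\mathcal S_3+\dots+\mathcal S_n$. For every $k\ge2$, there is a set of $O(k^{1+2p/(d-2)}\log^2k)$ unit vectors, in general position and of inradius at least $r$ in each subspace, with the following property. For every $\lambda\ge0$, every optimal solution of (1) either has an edge between two subspaces or splits the points of $\mathcal S_1$ into at least $k$ components. The implied constant depends only on $r$ and the subspaces.*

**Example 1.** For $n\ge4$, let $s_2,\dots,s_n$ be the unit vertices of a centered regular simplex, and let $s_1$ be a unit vector orthogonal to them. The subspaces $\mathcal S_\ell=s_\ell\otimes\mathbb R^d$ satisfy the hypothesis of Theorem 3, and $\cos\theta=1/(n-2)$. The theorem thus covers arrangements that are arbitrarily close to pairwise orthogonal.

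## 6 Conclusions and Future Work

For noise-free unit vectors in general position in even dimensions $d\ge4$, we determined the worst-case number of components of two regularized SSC programs up to a logarithmic factor. With a fixed positive weight, both regularizers make this number sublinear, and both leave it polynomial.

Two gaps remain. First, we do not know whether the factor $\log^2k$ in Theorem 2 is needed. Second, our bounds do not match for odd $d\ge5$. Applying Proposition 2 to the polygons of Proposition 3 placed in a hyperplane gives the exponent $(d-3)/(d-3+2p)$, while Theorem 1 gives $(d-2)/(d-2+2p)$. For $d=3$, Proposition 1 shows that the smaller value is the right one. Extending the bounds to programs with a noise term is a further open problem.

# Appendix

## Proofs of Lemmas 1–3

*Lemma 1.* In (a) we have $c_{ji}=0$ and $c^j\ne0$, so (C2) gives $\Delta_{ji}=0$.

For (b) with row sparsity, choose $i$ to maximize $|c_{ji}|$. The row has at most $m$ nonzero entries, so (C1) and (C2) give
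$$|\langle\nu_i,y_j\rangle|=1+\lambda|c_{ji}|/\|c^j\|_2\ge1+\lambda/\sqrt m.$$
For the elastic net, take $i=j$. The points have unit norm, so $\|c_j\|_1\ge1$, and $c_j$ has at most $m$ nonzero entries. Hence
$$\langle\nu_j,y_j\rangle=\sum_l c_{lj}\langle\nu_j,y_l\rangle=\|c_j\|_1+\lambda\|c_j\|_2^2\ge1+\lambda/m.\qquad∎$$

*Lemma 2.* All entries of $\Delta$ between blocks vanish. The given vectors therefore satisfy (C1) and (C2) for the block-diagonal matrix formed from the optimal solutions of the blocks. They are then a certificate for every optimal solution, and (C1) excludes entries between blocks. ∎

*Lemma 3.* For each $i$, fix a basis among the columns of $Y$ other than $y_i$. For large $t$, expansion in the corresponding columns of $Y^{(t)}$ gives uniformly bounded feasible matrices. Hence the optimal solutions are bounded. By (C2), the numbers $\langle\nu_i^{(t)},y_j^{(t)}\rangle$ with $j\ne i$ are bounded, and so are the vectors $\nu_i^{(t)}$. Take a subsequence along which both solutions and certificates converge. The constraints and the subgradient inequality pass to the limit. ∎

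## Proof of Theorem 1

For $\lambda=0$ the claim follows from $N\ge k$, so assume $\lambda>0$. Fix an optimal $C$ with $k$ components, and a certificate.

A *signed hub* is a vector $x=\sigma y_j$, where $y_j$ is a hub and $\sigma=\pm1$. Its *successors* are the signed hubs $x'=\sigma\operatorname{sgn}(c_{lj})y_l$ with $c_{lj}\ne0$. They lie in the same component, and
$$x=\sum_{x'}|c_{lj}|\,x',\qquad \sum_l|c_{lj}|>1. \tag{4}$$
The inequality is strict because a unit vector is not a convex combination of other unit vectors.

**Step 1: Normalization.** The hubs span $\mathbb R^d$, since $Y=YC$. Choose $d$ hubs with the largest absolute determinant. Apply to the data the linear map that sends these hubs to the standard basis, and apply its inverse transpose to the certificate. This preserves (4) and all products $\langle\nu_i,y_j\rangle$. By Cramer's rule, all hubs now lie in $[-1,1]^d$.

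Put $m=2N/k$. Discard the components that contain a chosen hub or have more than $m$ points. At least $k/2-d$ components remain. For each $i$ in a remaining component, Lemma 1(a) gives $\|\nu_i\|_\infty\le1$, so $\|\nu_i\|_2\le\sqrt d$. Define $\tau$ and $\varepsilon>0$ by
$$\tau=\min\{1,\lambda m^{-1/p}\},\qquad \varepsilon^2=\frac{\tau}{2\sqrt d}.$$

**Step 2: A long path for each component.** Fix a remaining component $A$. For a signed hub $x$ of $A$, define
$$g_x(u)=\langle u,x\rangle-\max\{\langle u,x''\rangle:\ x''\text{ a signed hub outside }A\}.$$
This function is concave and positively homogeneous. The maximum is positive for $u\ne0$, so $g_x(u)\ge0$ implies $\langle u,x\rangle>0$.

Normalizing the vector from Lemma 1(b), with the appropriate sign, and using Lemma 1(a), we obtain a unit vector $a_x$ with
$$g_x(a_x)\ge2\varepsilon^2,\qquad \langle a_x,x\rangle\ge1/\sqrt d. \tag{5}$$
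For $x=\sigma y_j$, put $b_x=\sigma\nu_j/\|\nu_j\|_2$. By (C1), (4) and Lemma 1(a), we have $g_x(b_x)\ge0$, and $g_{x'}(b_x)\ge0$ for every successor $x'$ of $x$.

On the unit sphere, draw the shortest arc from $a_x$ to $b_x$, and from $a_{x'}$ to $b_x$ for each successor $x'$. The endpoints of an arc are not antipodal, since they have positive inner product with a common signed hub.

Consider an arc from some $a_x$ to its other endpoint $b$. A point on its first half has the form $u=\mu a_x+\mu'b$ with $\mu\ge\mu'\ge0$. Since $\|u\|_2=1$, we have $\mu\ge1/2$. Therefore
$$g_x(u)\ge\varepsilon^2\quad\text{on the first half of every arc starting at }a_x. \tag{6}$$

Fix a signed hub $x_0$ of $A$, and consider the signed hubs reachable from it by repeatedly taking successors. The function $\langle a_{x_0},\cdot\rangle$ cannot be positive on all of them: applying (4) at a minimizer would show that the minimum exceeds itself. So some reachable $x_1$ has $\langle a_{x_0},x_1\rangle\le0$. By (5) and $\|x_1\|_2\le\sqrt d$, we get $\|a_{x_1}-a_{x_0}\|_2\ge1/d$. Thus finitely many of the arcs form a connected set $\Gamma$ of diameter at least $1/d$.

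**Step 3: Many separated directions.** In this step, distances are geodesic. To an arc of $\Gamma$ of length $L$, assign the closed ball of radius $L+\varepsilon$ about its starting point. Select disjoint balls greedily in order of decreasing radius. The selected balls, with radii tripled, cover $\Gamma$. Since $\Gamma$ is connected,
$$6\sum_{\text{selected}}(L+\varepsilon)\ge1/d.$$
The first half of a selected arc contains $\lfloor L/(2\varepsilon)\rfloor+1\ge(L+\varepsilon)/(3\varepsilon)$ points spaced $\varepsilon$ apart. Points on different selected arcs are more than $2\varepsilon$ apart.

We obtain a set $U_A$ of at least $1/(18d\varepsilon)$ unit vectors, with pairwise Euclidean distances at least $\varepsilon/2$. Each satisfies (6) for some signed hub of $A$.

**Step 4: Packing.** Let $K$ be the convex hull of all signed hubs. For $u\in U_A$, let $x(u)$ be a signed hub that maximizes $\langle u,\cdot\rangle$ over $K$. By (6), it belongs to $A$, and its value exceeds that of every signed hub outside $A$ by at least $\varepsilon^2$.

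The point $\hat u=x(u)+u$ is at distance exactly one from $K$. For two such points,
$$\|\hat u-\hat v\|_2^2\ \ge\ \|u-v\|_2^2+2\langle u-v,\ x(u)-x(v)\rangle .$$
The last inner product is nonnegative, and it is at least $2\varepsilon^2$ when $u$ and $v$ come from different components. Hence all the points $\hat u$, over all remaining components, are at least $\varepsilon/2$ apart.

The open balls of radius $\varepsilon/4$ about these points are disjoint and lie in the shell $\{y:|\operatorname{dist}(y,K)-1|\le\varepsilon/4\}$. By monotonicity of the surface area of convex bodies, the volume of this shell is at most $\varepsilon/2$ times the surface area of $[-3,3]^d$. It follows that $\sum_A|U_A|=O_d(\varepsilon^{1-d})$. Together with Step 3, this gives
$$k/2-d\le B\,\tau^{-(d-2)/2}$$
for a constant $B=B(d)$.

For $k\ge k_0:=4d+4B+1$, we conclude that $\tau\le(4B/k)^{2/(d-2)}<1$. Thus $\tau=\lambda m^{-1/p}$, and
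$$\frac{2N}{k}=m\ge\Bigl(\lambda\,\bigl(k/(4B)\bigr)^{2/(d-2)}\Bigr)^p.$$
Combining this with $N\ge k$ proves the theorem. ∎

## Proof of Proposition 1

We use signed hubs and successors as above, in the original coordinates. The last step is the closest-point argument of Frankel [13].

The successors of $x=\sigma y_j$ satisfy $\langle\sigma\nu_j,x'\rangle>1$, by (C1), (C2) and $\lambda>0$. They therefore generate a pointed cone. By general position they span $\mathbb R^d$, so (4) places $x$ in the interior of this cone.

For a component $A$, let $\Omega_A$ be the intersection of the unit sphere with the union of these cones, over all signed hubs $x$ of $A$. This set is nonempty, compact and symmetric. Every signed hub of $A$ lies in its interior.

Suppose that $A'$ is another component. If a point belonged to both $\Omega_A$ and $\Omega_{A'}$, it would have nonnegative expansions $\sum\mu_{x'}x'=\sum\mu'_{x''}x''$ in the generators of two such cones. Applying the vector $\sigma\nu_j$ of the first cone and Lemma 1(a) gives $\sum\mu_{x'}<\sum\mu'_{x''}$. The second cone gives the reverse inequality. So the two sets are disjoint.

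Take a closest pair $v\in\Omega_A$, $w\in\Omega_{A'}$. Then $v\ne\pm w$, and both are boundary points of their sets. In particular, neither lies on an extreme ray of one of its cones. For $d=2$, this is already a contradiction.

For $d=3$, each of $v$ and $w$ lies in the relative interior of a side of a spherical polygon. By minimality, both sides are tangent there to the unit normal $e$ of $\operatorname{span}(v,w)$. For small $t\ne0$, the points $v\cos t+e\sin t$ and $w\cos t+e\sin t$ stay on these sides. Their inner product is $\langle v,w\rangle\cos^2t+\sin^2t>\langle v,w\rangle$, a contradiction. ∎

## Proof of Lemma 4

We first analyze the repeated points, and then spread them along the circle. Write $\|\xi\|_\infty=\max_{z\in Z}\langle\xi,z\rangle$.

**Step 1: Repeated points.** Fix $\lambda\in[0,\Lambda]$ and put $\tau_0=\lambda(m-1)^{-1/p}$. The choice of $m$ gives $\tau_0<\tau$. Let $C^0$ express each point of $X_0$ as the average of its other $m-1$ copies.

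To a point at the site $[s_0,z_0]$, assign the vector (2) with $\alpha=s_0$ and $\xi=\tau_0z_0$. Its inner product with $[s,z]$ is $\langle s_0,s\rangle+\tau_0\langle z_0,z\rangle$. This equals $1+\tau_0$ at $[s_0,z_0]$. At every other site it is at most one:

- If $s=s_0$, then $\langle z_0,z\rangle\le0$.
- If $s\ne s_0$, then $\langle s_0,s\rangle\le\cos(\pi/M)\le1-2/M^2$.

Since the set of sites is symmetric, $\Delta_{ji}$ equals $\tau_0$ between distinct copies of one point and vanishes elsewhere. Conditions (C1) and (C2) hold, so $C^0$ is optimal.

Every certificate for $X_0$ is therefore a certificate for $C^0$, and (C2) gives $\Delta_{ji}\le\tau_0$. Because $m\ge2$, each site is occupied, up to sign, by a point other than $i$. Maximizing over the sites shows that every vector of every certificate satisfies
$$h_Q(\alpha)+\|\xi\|_\infty\le1+\tau_0. \tag{7}$$

**Step 2: Spreading the copies.** For $0<\eta<\pi/(Mm)$, form $X_\eta$ by rotating the $m$ copies of each point through the angles $0,\eta,\dots,(m-1)\eta$ in $\Pi$, keeping $\Pi^\perp$ fixed. No two points of $X_\eta$ are equal up to sign. Let $V_\eta$ be the union of the corresponding rotations of $V$. We claim that every vector of every certificate for $X_\eta$ satisfies
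$$\max_{s\in V_\eta}\langle\alpha,s\rangle\ge1. \tag{8}$$

Absorb the signs of the coefficients into the points. An optimal representation of a point then reads
$$[s_0,z_0]=\sum_j\mu_j[s_j,z_j],\qquad \mu_j>0,\quad s_j\in V_\eta,\quad (s_j,z_j)\ne(s_0,z_0).$$
Suppose that no two of the $z_j$ are opposite. Then $z_0=\sum\mu_jz_j$ forces $z_j=z_0$ for all $j$, and $\sum\mu_j=1$. This makes $s_0$ a convex combination of other unit vectors, which is impossible.

So two of the $z_j$ are opposite, and one of them has $\langle\xi,z_j\rangle\le0$. By (C1), $\langle\alpha,s_j\rangle+\langle\xi,z_j\rangle\ge1$. This proves (8).

**Step 3: Passing to the limit.** The configuration $X_0$ spans $\mathbb R^d$ after any one deletion, and so does every nearby configuration. In particular, (1) is feasible near $X_0$.

Suppose that (3) fails along a sequence $\eta\to0$, for some weights in $[0,\Lambda]$ and some certificates. Pass to a subsequence along which the weights converge and the failure occurs at a fixed index. Lemma 3 gives a certificate for $X_0$ with a vector that violates (3).

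By (8), this vector has $h_Q(\alpha)\ge1$. Then (7) gives $\|\xi\|_\infty\le\tau_0<\tau$ and $h_Q(\alpha)<1+\tau$. So it satisfies (3), a contradiction.

Hence, for every sufficiently small $\eta>0$, all certificates for $X_\eta$ satisfy (3) for all $\lambda\in[0,\Lambda]$. Fix such an $\eta$. If configurations violating (3) converged to $X_\eta$, Lemma 3 would give a violating certificate for $X_\eta$. So the property holds on a neighborhood of $X_\eta$. ∎

## Proof of Proposition 2

The choice of $\tau$ is admissible in Lemma 4, because $\delta\le1/M$. Let $\nu$ be a certificate vector for block $a$, written as in (2). The polygon $Q_a$ contains the disc of radius $1/\sqrt2$, so (3) gives $\|\alpha\|_2\le2$ and $\|\xi\|_2\le\delta^2/8$.

Let $[s,z]$ be a site of another polygon $Q_b$, and put $\rho=\rho_{ab}$. Then
$$\langle\nu,[s,z]\rangle=\langle\alpha,s\rangle+\tan\phi\,\langle\alpha,z\rangle+\cot\phi\,\langle\xi,s\rangle+\langle\xi,z\rangle .$$
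We bound the four terms in turn.

1. By separation and (3), $\langle\alpha,s\rangle=\langle\alpha,P_as\rangle\le1-\delta\rho-\delta^2+\tau$.
2. Since $\|P_az\|_2=\|(P_a-P_b)z\|_2\le\rho$, the second term is at most $\delta\rho/2$.
3. Since $\|(I-P_a)s\|_2=\|(P_b-P_a)s\|_2\le\rho$, the third term is at most $\delta\rho/2$.
4. The fourth term is at most $\delta^2/8$.

The sum is at most $1-3\delta^2/4$. The sites are symmetric, so the same bound holds in absolute value.

The norm of $\nu$ is bounded in terms of $\delta$ alone. Therefore $|\langle\nu,y\rangle|<1$ for all $y$ in a fixed neighborhood of the sites of $Q_b$. Lemma 2 completes the proof. ∎

## Proof of Proposition 3

Put $q=d-2$, and identify $\mathbb R^d$ with $\mathbb C\times\mathbb C^{q/2}$. Let $(\cdot,\cdot)_{\mathbb C}$ be the Hermitian product, linear in its first argument. Let $Q_0\subset\mathbb C$ be the convex hull of the $2M$-th roots of unity. A unit vector $v_a$ defines the polygon $Q_a=Q_0v_a$. With $\zeta=(v_b,v_a)_{\mathbb C}$, we have
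$$P_aQ_b=\zeta Q_0v_a,\qquad \rho_{ab}^2=1-|\zeta|^2 .$$

**Step 1: A criterion for separation.** Let $\|\cdot\|_{Q_0}$ be the real norm on $\mathbb C$ whose unit ball is $Q_0$. We claim that
$$\|\zeta\|_{Q_0}\le|\zeta|+\tan\tfrac{\pi}{2M}\,|\operatorname{Im}\zeta|\le|\zeta|+\tfrac2M|\operatorname{Im}\zeta|. \tag{9}$$
By homogeneity and symmetry, it suffices to take $\zeta=e^{i\psi}$ with $0\le\psi\le\pi/2$. For $\psi\le\pi/M$, the norm equals $\cos\psi+\tan\frac{\pi}{2M}\sin\psi$. For larger $\psi$, it is at most
$$\sec\tfrac\pi{2M}=\cos\tfrac\pi{2M}+\tan\tfrac\pi{2M}\sin\tfrac\pi{2M}\le1+\tan\tfrac\pi{2M}\sin\psi .$$
The second inequality in (9) uses $\tan x\le4x/\pi$ on $[0,\pi/4]$.

Now suppose that $\delta\le1/M$ and that all pairs $a\ne b$ satisfy
$$|\operatorname{Im}(v_b,v_a)_{\mathbb C}|\le M\rho_{ab}^2/8,\qquad \rho_{ab}\ge5\delta. \tag{10}$$
Since $|\zeta|\le1-\rho_{ab}^2/2$, inequality (9) gives
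$$\|\zeta\|_{Q_0}\le1-\rho_{ab}^2/4\le1-\delta\rho_{ab}-\delta^2 .$$
The polygon $Q_0$ is invariant under multiplication by its vertices, so $\zeta Q_0\subset\|\zeta\|_{Q_0}Q_0$. Thus (10) implies $\delta$-separation.

**Step 2: Choosing the lines.** For $w\in\mathbb C^{q/2}=\mathbb R^q$, let $\Pi(w)$ be the complex line through $(1,w)$. The distance $\rho$ between $\Pi(w)$ and $\Pi(w')$ satisfies
$$\rho^2=\frac{|w-w'|^2+|w|^2|w'|^2-|(w,w')_{\mathbb C}|^2}{(1+|w|^2)(1+|w'|^2)} .$$
The Gram determinant $|w|^2|w'|^2-|(w,w')_{\mathbb C}|^2$ lies between $0$ and $|w|^2|w-w'|^2$. Hence, for $w$ and $w'$ in the unit ball,
$$|w-w'|/2\le\rho\le|w-w'|. \tag{11}$$

By compactness, there is a finite set $\mathcal F$ of complex lines, none equal to $\Pi(0)$, such that every unit vector has a projection of length at least $(1+r)/2$ on one of them. Choose a closed cube centered at $0$ in the unit ball of $\mathbb R^q$, so small that none of its lines belongs to $\mathcal F$. Its side $\ell_0$ depends only on $d$ and $r$.

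Starting from this cube, form a tree of depth $T$. A cube at level $t$ has side
$$\ell_t=\ell_0\Bigl(\frac{T}{2T+2}\Bigr)^t,$$
and its $2^q$ children sit in its corners. Distinct children are at distance at least $\ell_t-2\ell_{t+1}=\ell_t/(T+1)$.

There are $2^{qT}$ leaves, and their centers are at least $\ell_T\ge\ell_02^{-T}/3$ apart. Our family of planes consists of the lines of these centers, together with $\mathcal F$.

**Step 3: Choosing the phases.** Proceeding from the root, assign to each cube a unit vector on the line of its center. Choose the phase so that the Hermitian product with the parent's vector is real and nonnegative. If the two lines are at distance $\rho$, the vectors differ by at most $\sqrt2\rho$. By (11), a step between levels $t$ and $t+1$ therefore has length at most $\sqrt q\,\ell_t$.

The form $\omega(u,v)=\operatorname{Im}(u,v)_{\mathbb C}$ is real bilinear and alternating, and $|\omega(u,v)|\le|u||v|$. Let $u_0,\dots,u_J$ be the vectors along the tree path between two leaves. Since $\omega(u_j,u_{j+1})=0$ for every $j$,
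$$|\omega(u_0,u_J)|=\Bigl|\sum_j\omega(u_0-u_j,\ u_{j+1}-u_j)\Bigr|\le\Bigl(\sum_j|u_{j+1}-u_j|\Bigr)^2 .$$

Suppose that the last common ancestor of the two leaves is at level $t$. The path then has length at most $4\sqrt q\,\ell_t$. By (11), the distance between the two lines is $\rho\ge\ell_t/(2T+2)$. Therefore
$$|\omega(u_0,u_J)|\le16q\,\ell_t^2\le64q\,(T+1)^2\rho^2 .$$

Choose arbitrary unit vectors on the lines of $\mathcal F$. Any pair involving such a line has $\rho$ bounded below by a positive constant depending only on $d$ and $r$. For these pairs, $|\omega|\le1=O(\rho^2)$.

**Step 4: Choosing the parameters.** Take $M=M_0T^2$ with a large integer $M_0=M_0(d,r)$. Then take $\delta=\delta_02^{-T}$ with a small $\delta_0=\delta_0(d,r)>0$. By Steps 2 and 3, condition (10) and the bound $\delta\le1/M$ hold for all $T$.

The convex hull of the polygons in $\mathcal F$ contains the centered ball of radius $\frac{1+r}{2}\cos\frac{\pi}{2M}$. For large $M_0$, this radius exceeds $r/\cos(1/M)\ge r/\cos\delta$. ∎

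## Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $T$ be the least positive integer with $2^{(d-2)T}\ge k$. Apply Proposition 2 to the family of Proposition 3. The admissible configurations form a nonempty open subset of a product of spheres, so we can choose one in general position. There are at least $k$ blocks, and no optimal solution with $\lambda\le\Lambda$ joins two of them.

There are $O(k)$ blocks, each with $2(d-2)Mm$ points. Here $M=O(\log^2k)$ and
$$m\le2+\bigl(8\sqrt d\,\Lambda/\delta^2\bigr)^p=O\Bigl(\bigl(1+\Lambda k^{2/(d-2)}\bigr)^p\Bigr).$$
This gives the bound on $N$.

The midpoint of $[s,z]$ and $[s,-z]$ is $s\cos\phi$, and $\phi\le\delta$. The convex hull of the sites therefore contains a centered ball of radius greater than $r$. Each site is approximated, up to sign and as closely as we wish, by at least two data points. So the data can be chosen with inradius at least $r$. ∎

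*Corollary 1.* Part (a) follows by solving the bounds of Theorems 1 and 2 for $k$, with $\Lambda=\lambda$.

For (b), if $\lambda_N^p/N$ is bounded below by a positive constant, then Theorem 1 bounds $k$. Otherwise $\lambda_N^p/N\to0$ along a subsequence. For any fixed $k$, Theorem 2 with $\Lambda=\lambda_N$ then uses $o(N)$ points, so $\kappa_d(N,\lambda_N)\ge k$ eventually along that subsequence. ∎

## Proof of Proposition 4

Take a certificate for each subspace alone, with its vectors in that subspace. By (C2), $|\langle\nu_i,y_j\rangle|\le1+\lambda$ for all other points $y_j$ of the same subspace. The inradius bound gives $\|\nu_i\|_2\le(1+\lambda)/r$. For a point $y_j$ of another subspace, it follows that
$$|\langle\nu_i,y_j\rangle|\le(1+\lambda)\cos\theta/r<1.$$
Lemma 2 applies. ∎

## Proof of Theorem 3

Fix unit vectors in general position, with inradius at least $r$, in each of $\mathcal S_2,\dots,\mathcal S_n$. Let $N_2$ be the number of points in $\mathcal S_2$. Consider all expansions of one of these $N_2$ points in a linearly independent set of data points from $\mathcal S_3,\dots,\mathcal S_n$. There are finitely many such expansions. Let $B$ be the largest $\ell_1$-norm of their coefficient vectors.

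Put $\Lambda=BN_2^{1/p}$, which does not depend on $k$. In $\mathcal S_1$, place the data of Theorem 2 for $k$, $\Lambda$ and $r$. The total number of points is as claimed.

Suppose that, for some $\lambda\ge0$, an optimal $C$ has no edge between subspaces. Then the hubs in each subspace span it. A hub $y_j\in\mathcal S_2$ is therefore a combination of linearly independent hubs from $\mathcal S_3,\dots,\mathcal S_n$.

By Lemma 1(a), $|\langle\nu_i,y_j\rangle|\le B$ for every point $y_i$ in $\mathcal S_2$. Lemma 1(b) now gives $1+\lambda N_2^{-1/p}\le B$, so $\lambda\le\Lambda$.

The objective is additive over the diagonal blocks of $C$. The block of $\mathcal S_1$ is thus optimal for the data of $\mathcal S_1$ alone. By Theorem 2, its graph has at least $k$ components. ∎
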